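\documentclass[a4paper,11pt]{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\MMD}{\mathrm{MMD}}
\newcommand{\Pa}{\mathrm{Pa}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bn}{\mathbf{n}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\ww}{\mathsf{w}}

\title{The Observational Score of a Causal Generative\\ Neural Network Controls Its Causal Error}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Causal Generative Neural Networks (CGNN) are functional causal models fitted to observational data by Maximum Mean Discrepancy (MMD). Goudet et al.\ proved that, given the true skeleton and no confounders, a graph outside the true Markov equivalence class cannot reach zero MMD. We replace this guarantee by a sharp inequality, for the ReLU units and Gaussian noise used in their experiments.
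Firstly, for almost every CGNN that generates continuous variables and has at least three hidden units per mechanism, the MMD of any candidate of the same width is equivalent, up to constants, to its parameter distance from the true model, truncated at one. Both models may have any acyclic graph and any hidden confounders, and the weights of the candidate are unrestricted.
Secondly, the error on an interventional distribution is at most a constant times the observational error, even when a cause is confounded with its own effect.
Thirdly, unconfounded candidates of any fixed depth and width that miss a true edge have MMD bounded away from zero.
Finally, minimizing the penalized score recovers all directed and bidirected edges with exponentially small failure probability, and estimates mechanisms and interventional distributions at rate $n^{-1/2}$.
\end{abstract}

\section{Introduction}

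Generative neural networks can imitate very complex distributions. A faithful imitation of the observations, however, need not say anything about the effect of an action. As an example, let $U,E_X,E_Y$ be independent standard Gaussian variables, and compare two generative processes:
\begin{align*}
X&\leftarrow U+E_X, & X&\leftarrow U+E_X,\\
Y&\leftarrow X+\sqrt3\,E_Y, & Y&\leftarrow 2U+E_Y.
\end{align*}
They give the same distribution to $(X,Y)$. On the left, setting $X$ moves $Y$ one for one. On the right, it has no effect. No score computed from observations can separate them.

Both processes are Causal Generative Neural Networks (CGNN) in the sense of \citet{goudet}. In a CGNN, each variable is computed from its causes and from noise by a network with $n_h$ hidden units. The model is trained by minimizing the Maximum Mean Discrepancy (MMD) to the data, and is then used to simulate interventions. The main theoretical support for the method is Proposition~4 of that paper. Under causal sufficiency and faithfulness, it states that the true model has zero MMD, and that a candidate with the true skeleton but outside the true Markov equivalence class has nonzero MMD.

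Three questions remain. The first, left open by \citet{goudet}, is whether the graph is identifiable within its Markov equivalence class. The second is whether anything is identifiable in their extension to hidden confounders. The third is whether a \emph{small} score implies a small causal error. The third does not follow from the other two: a score can be nonzero and still tend to zero as the weights diverge, or be almost flat around the true model.

This paper answers the three questions for ReLU networks with Gaussian noise, and shows that the example above is exceptional. Let $P$ be a continuous distribution generated by a CGNN $\CC$ with generic weights and $n_h\ge3$. Our main result (Proposition~\ref{p:main}) is that every candidate $\hat\CC$ of the same width, with distribution $\hat P$, satisfies
\[
\kappa_1\min\{1,D(\hat\CC,\CC)\}\le\MMD(\hat P,P)\le\kappa_2\min\{1,D(\hat\CC,\CC)\},
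\qquad
\MMD(\hat P_{\mathrm{do}},P_{\mathrm{do}})\le\kappa_3\,\MMD(\hat P,P).
\]
Here $D$ is the distance between the parameters, $P_{\mathrm{do}}$ is an interventional distribution, and the positive constants do not depend on the candidate. The skeleton, the causal order and the confounders are all unknown, and no graph is excluded.

Section~\ref{s:setting} defines the models and the assumptions, and Section~\ref{s:soa} reviews earlier work. The results are stated in Section~\ref{s:results}. Section~\ref{s:limits} shows by examples why the main assumptions are needed, and Section~\ref{s:discussion} lists open problems. The proofs are in the Appendix.

\section{Problem setting}\label{s:setting}

A Functional Causal Model (FCM) on $X=(X_1,\dots,X_d)$ computes each variable from its parents in a directed acyclic graph (DAG) and from unobserved noise. We write $\sigma(y)=\max(y,0)$.

\begin{definition}\label{d:cgnn}
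A CGNN of width $n_h$ consists of a DAG $\G$, a noise vector $E\sim\mathcal N(0,I_m)$, sets $N_1,\dots,N_d\subseteq\{1,\dots,m\}$, and equations
\begin{equation}\label{e:cgnn}
X_j\leftarrow c_j+\sum_{k=1}^{n_h}\epsilon_{jk}\,\sigma(Y_{jk}),
\qquad Y_{jk}=w_{jk}\cdot X+b_{jk}+u_{jk}\cdot E .
\end{equation}
Here $\epsilon_{jk}=\pm1$, the vector $w_{jk}\in\R^d$ is supported on the parents $\Pa(j)$ of $j$ in $\G$, and $u_{jk}\in\R^m$ is supported on $N_j$.
\end{definition}

Every ReLU network with one hidden layer has this form, since the absolute value of an output weight can be moved inside $\sigma$. The basic model of \citet{goudet} has $N_j=\{j\}$. Their model with confounders adds one shared noise coordinate for each edge of the skeleton. Definition~\ref{d:cgnn} allows any number of coordinates, each shared by any number of variables.

\subsection{Notations}

\textbf{\emph{Mixed graph}}: distinct nodes are confounded, written $i\leftrightarrow j$, if $N_i\cap N_j\ne\emptyset$. The mixed graph of $\CC$ consists of $\G$ and these bidirected edges, and $|\CC|$ is its number of edges. A pair with both $i\to j$ and $i\leftrightarrow j$ is a \emph{bow}.

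\noindent\textbf{\emph{Parameter}}: hidden units are indexed by $a=(j,k)$. The noise acts only through the centered Gaussian vector $\xi=(u_a\cdot E)_a$, whose covariance is $\Gamma=(u_a\cdot u_{a'})_{a,a'}$. The parameter $\theta=(\epsilon,c,w,b,\Gamma)$ therefore determines all observational, interventional and counterfactual distributions.

\noindent\textbf{\emph{Distance}}: for two CGNNs of the same width, $D(\hat\CC,\CC)$ is the minimum of $\|\hat\theta-\theta\|_\infty$ over all renumberings of the hidden units within each mechanism of $\hat\CC$.

\noindent\textbf{\emph{Score}}: $\MMD(\hat P,P)$ is the (unsquared) distance between kernel mean embeddings. The kernel is Gaussian, or an average of finitely many Gaussian kernels (Appendix~\ref{a:mmd}).

\subsection{Assumptions and Properties}

The following assumptions concern the true model only. Neither is imposed on candidates.

\noindent\textbf{\emph{Genericity}}: $\CC$ is \emph{generic} if (i) $n_h\ge3$; (ii) each node has a private noise, that is, $j\in N_j$ and $j\notin N_i$ for $i\neq j$; and (iii) the numbers $c_j$, $b_a$ and the entries of $w_a$, $u_a$ allowed by the architecture are algebraically independent over $\Q$. Condition (iii) excludes a countable union of algebraic hypersurfaces. It holds with probability one whenever the weights are drawn from a density.

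\noindent\textbf{\emph{Continuity}}: no $X_j$ has an atom. Proposition~4 of \citet{goudet} also assumes continuous variables. We need this only for the linear bounds. For a generic model it means that, almost surely, some hidden unit of each mechanism is active. If a mechanism has $p$ inputs and independent centered Gaussian weights, counting the regions cut out by $n_h$ hyperplanes shows that this fails with probability at most $2^{-n_h}\sum_{i\le p}\binom{n_h}{i}$. For $n_h=20$ and $p=3$ the bound is about $0.0013$.

\section{State of the art}\label{s:soa}

This section reviews identifiability results for causal models and for generative networks. \citet{ni} surveys the former.

\subsection{Learning the Markov equivalence class}

Under causal sufficiency and faithfulness, conditional independences determine a DAG up to Markov equivalence \citep{spirtes}. The guarantee of \citet{goudet} is of this kind, so it cannot orient a single pair of variables. With confounders, the causal effect along a bow is not identifiable nonparametrically even when the graph is known \citep{pearl}. Neural mechanisms of unrestricted size have the same limitation \citep{xia21}.

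\subsection{Exploiting restrictions on the mechanisms}

The DAG is identifiable, apart from exceptional cases, in linear non-Gaussian models \citep{shimizu}, additive noise models \citep{hoyer,peters}, post-nonlinear models \citep{zhang} and location-scale models \citep{khemakhem,xia26}. In all of them the effect is an invertible function of its noise, which need not hold in a CGNN. \citet{galanti} show that a neural cause-effect model with smooth activations can be reversed only if a differential equation holds.

With hidden confounders, \citet{wang} identify bow-free graphs in linear non-Gaussian models, and \citet{ashman} do so in nonlinear additive models. \citet{li} treat sublinear mechanisms with correlated additive Gaussian noise. \citet{burauel} treat a discrete confounder in injective piecewise affine models. \citet{zou} obtain asymptotically normal estimates in linear models, using auxiliary variables that modulate the noise variances.

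\subsection{Identifying generative networks}

\citet{wu19} learn the distribution $\sigma(WE+b)$, in which every unit is observed. \citet{kivva} identify piecewise affine generators under injectivity conditions, and \citet{wu26} allows non-injective maps whose pieces are invertible. The last two works recover the Gaussian attached to each affine piece from the density, and we borrow this idea. In our setting the pieces need not be invertible, because confounders make the noise dimension exceed $d$. The density is then not locally a finite sum of Gaussians. Results on recovering ReLU weights from the input-output map \citep[e.g.,][]{grillo} do not apply, as the noise input is hidden.

\subsection{Discussion}

These results do not cover the CGNN class. To our knowledge, no published result bounds the causal error of a non-additive neural model by its observational error when both the graph and the confounders are unknown.

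Our proofs use several classical tools. The independence of iterated integrals in Lemma~\ref{l:sep} is proved by a minimal-relation argument from differential algebra, as in \citet{deneufchatel}. Differentiation with respect to a Gaussian covariance follows \citet{plackett} and \citet{price}. Deriving a linear inverse bound from first-order identifiability is a method from the theory of finite mixtures \citep{chen,ho}. The passage from population to sample MMD is standard for minimum MMD estimators \citep{briol}.

\section{Stable identifiability of Causal Generative Neural Networks}\label{s:results}

Throughout this section, $\CC$ is a generic CGNN with DAG $\G$ and distribution $P$. A \emph{candidate} is any CGNN of the same width $n_h$. Its DAG, noise dimension, confounders and weights are arbitrary. Narrower networks are included by setting weights to zero.

\subsection{Identifiability of the graph and the mechanisms}

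Classes of networks of fixed size are not closed \citep{petersen}, so diverging weights might approach $P$ without approaching $\CC$. The first result rules this out.

\begin{prop}\label{p:ident}
If candidates $\hat\CC_\nu$ satisfy $\MMD(\hat P_\nu,P)\to0$, then $D(\hat\CC_\nu,\CC)\to0$. In particular:\\
(i) $\MMD(\hat P,P)=0$ if and only if $D(\hat\CC,\CC)=0$.\\
(ii) There is $\Delta>0$ such that $\MMD(\hat P,P)\ge\Delta$ for every candidate whose mixed graph lacks a directed or bidirected edge of $\CC$.
\end{prop}
\begin{proof}
In Appendix~\ref{a:ident}.
\end{proof}

Any other DAG with the skeleton of $\G$ lacks an edge of $\G$. Thus (ii) separates $\G$ from the rest of its Markov equivalence class, with a positive margin.

The idea is that a CGNN is a linear Gaussian model on each region where the set of active units is fixed. These regions are hidden and their images overlap, but $P$ still determines the mean and covariance of each linear model. Neighboring regions differ by one hidden unit, which can then be read off.

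\subsection{Model evaluation}

We can now state the main result. We write $P_{\mathrm{do}(X_I=x)}$ for the distribution obtained by replacing the equations of the nodes in $I$ by $X_I\leftarrow x$.

\begin{prop}\label{p:main}
Assume that the generic CGNN $\CC$ generates continuous variables.\\
(i) There are $\kappa_1,\kappa_2>0$ such that every candidate satisfies
\begin{equation}\label{e:main}
\kappa_1\min\{1,D(\hat\CC,\CC)\}\ \le\ \MMD(\hat P,P)\ \le\ \kappa_2\min\{1,D(\hat\CC,\CC)\}.
\end{equation}
(ii) For every $r>0$ there is $\kappa_3$ such that, for every candidate, every set of nodes $I$ and every $x$ with $\|x\|\le r$,
\begin{equation}\label{e:do}
\MMD\big(\hat P_{\mathrm{do}(X_I=x)},P_{\mathrm{do}(X_I=x)}\big)\le\kappa_3\,\MMD(\hat P,P).
\end{equation}
The constants depend only on $\CC$, on the kernel and, for $\kappa_3$, on $r$.
\end{prop}
\begin{proof}
In Appendix~\ref{a:main}.
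\end{proof}

Since \eqref{e:main} is two-sided, its order cannot be improved. Inequality \eqref{e:do} covers bows, and values of $x$ outside the support of the observations.

\subsection{Candidates with larger capacity}

In practice the true width is unknown. Let $\mathcal F_M$ be the class of FCMs $\hat X_j\leftarrow\hat f_j(\hat X_{\Pa(j;\hat\G)},\hat E_j)$ on any DAG $\hat\G$, with independent noises $\hat E_j\sim\mathcal N(0,I_M)$, in which each $\hat f_j$ is continuous and is affine on each region cut out by at most $M$ hyperplanes. Unconfounded ReLU models of any given depth and width lie in one class $\mathcal F_M$, whatever their weights.

\begin{prop}\label{p:wide}
For every $M$ there is $\Delta_M>0$ with the following property. If a model in $\mathcal F_M$ with DAG $\hat\G$ satisfies $\MMD(\hat P,P)<\Delta_M$, then $\CC$ has no confounded pair and $\hat\G$ contains every edge of $\G$.
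\end{prop}
\begin{proof}
In Appendix~\ref{a:wide}.
\end{proof}

\citet{goudet} observed in an experiment that the score difference between the two causal directions fades as capacity grows. For data from a generic CGNN, Proposition~\ref{p:wide} shows that the population score of the wrong direction stays away from zero at every finite capacity. The same holds for a model that ignores a confounder.

\subsection{Model optimization from a finite sample}

Let $P_n$ be the empirical distribution of $n$ independent observations from $P$. We use the penalized score of \citet{goudet}, with an unlimited generated sample and with both kinds of edges counted:
\[
S_n(\hat\CC)=\MMD(\hat P,P_n)^2+\lambda|\hat\CC| .
\]
For $0<\alpha<1$, put $\delta_n=\big(1+\sqrt{2\log(1/\alpha)}\big)/\sqrt n$.

\begin{prop}\label{p:sample}
There is $\lambda_0>0$ such that, if $2\delta_n^2<\lambda\le\lambda_0$, the following holds with probability at least $1-\alpha$. Every candidate whose score is within $\delta_n^2$ of the infimum has exactly the mixed graph of $\CC$. If the variables are continuous, it also satisfies
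\[
D(\hat\CC,\CC)\le 3\delta_n/\kappa_1,
\qquad
\sup_{I,\ \|x\|\le r}\MMD\big(\hat P_{\mathrm{do}(X_I=x)},P_{\mathrm{do}(X_I=x)}\big)\le3\kappa_3\delta_n .
\]
If $\CC\in\mathcal F_M$, the statement about the graph also holds for minimization over $\mathcal F_M$, with $\lambda_0$ depending on $M$.
\end{prop}
\begin{proof}
In Appendix~\ref{a:sample}.
\end{proof}

For fixed $\lambda\le\lambda_0$ and large $n$, one may take $\alpha=e^{-\lambda n/8}$. The probability of selecting a wrong graph is thus exponentially small.

\section{On the role of the assumptions}\label{s:limits}

\paragraph{Genericity.} Since $y=\sigma(y)-\sigma(-y)$, every linear Gaussian model is a CGNN. The example in the Introduction therefore shows that some weights must be excluded.

\paragraph{Width of confounded candidates.} Let $X_1\leftarrow f_1(E)$ be a root and a parent of $X_2$. Add $\sigma(X_1)-\sigma(-X_1)-f_1(E)$ to the mechanism of $X_2$. This uses $n_h+2$ more units and leaves $P$ unchanged, but it shifts the mean of $X_2$ under $\mathrm{do}(X_1=x)$ by $x-\E X_1$. So \eqref{e:do} requires a limit on the width.

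\paragraph{Continuity.} Take $X_1\leftarrow c+\sigma(u_1E_1+b_1)+\sigma(u_2E_1+b_2)+\sigma(-u_3E_1+b_3)$, with generic $u_k>0>b_k$. This variable has an atom at $c$. In a candidate, feed the third unit with $\rho E_1+\sqrt{1-\rho^2}E_2$ instead of $E_1$. As $\rho\to1$, the distance $D$ is of order $1-\rho$. Write the output as $c+Z+Z'$, where $Z'$ is the third unit. The laws of $Z$ and of $Z'$ do not depend on $\rho$. For any $h$ we have $h(c+Z+Z')=h(c+Z)+h(c+Z')-h(c)$ unless $ZZ'\ne0$, and this event has probability at most $e^{-c_0/(1-\rho)}$ for some $c_0>0$. The MMD is then exponentially small, and the lower bound in \eqref{e:main} fails.

\section{Discussion and Perspectives}\label{s:discussion}

For generic ReLU models of continuous variables, the CGNN score is equivalent to the distance from the true causal model. This justifies using a well-fitted CGNN to orient edges, to locate confounders and to simulate interventions.

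The results have three main limitations. They assume that the data come from a CGNN with ReLU units and Gaussian noise, whereas the Markov equivalence guarantee of \citet{goudet} holds for any activation and noise. The constants $\Delta$, $\Delta_M$, $\kappa_1$ and $\kappa_3$ rest on compactness arguments, so they are not explicit and may be very unfavorable. Lastly, Proposition~\ref{p:sample} concerns near-global minimizers and says nothing about the cost of finding them.

Natural next steps are to bound $\kappa_1$ for random weights, to find the rate at which $\Delta_M$ decreases, and to decide whether wider candidates with confounders must still contain the true graph.

\appendix
\section{Appendix}

\subsection{The Maximum Mean Discrepancy}\label{a:mmd}

Let $\mathsf k$ be the kernel, with $\mathsf k(x,x)=1$. We use four standard facts \citep[see][]{gretton}.
\begin{itemize}
\item[(M1)] $\MMD(\hat P,P)=\sup_h|\int h\,d\hat P-\int h\,dP|\le2$, where $h$ ranges over the unit ball of the reproducing kernel Hilbert space. These functions are smooth, with uniformly bounded first and second derivatives.
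\item[(M2)] $\MMD(\hat P,P)^2=\int|\varphi_{\hat P}-\varphi_P|^2d\Lambda$, where $\varphi$ denotes a characteristic function and the spectral measure $\Lambda$ has a positive density.
\item[(M3)] If $\MMD(\hat P_\nu,P)\to0$, then $\hat P_\nu\to P$ weakly. Indeed, any vague limit point has the same convolution with $\mathsf k$ as $P$, and so equals $P$.
\item[(M4)] $\MMD(P_n,P)\le\delta_n$ with probability at least $1-\alpha$. This is McDiarmid's inequality: the mean is at most $n^{-1/2}$, and one observation changes the value by at most $2/n$.
\end{itemize}

\subsection{Gaussian integrals over polyhedra}

Let $\gamma$ be the standard Gaussian measure on a Euclidean space, and $\phi$ the standard normal density. Polyhedra are open and convex. An \emph{exponent} is a real polynomial of degree at most two with no constant term. A function of $t$ is \emph{polyhedral} if it is a linear combination of functions $\gamma(R+Lt)$, with $R$ a polyhedron in a space of any dimension (possibly zero) and $L$ linear.

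Suppose that a facet $W$ of $R$ lies on $\{\bn_W\cdot e=\beta_W\}$, where $\bn_W$ is the outward unit normal. For a matrix $A$, put $p_W=A\bn_W$ and call $(p_W,\beta_W)$ the \emph{type} of $W$. The divergence theorem gives
\begin{equation}\label{e:facet}
\nabla_t\,\gamma(R-A^\top t)=-\sum_W p_W\,\phi(\beta_W-p_W\cdot t)\,H_W(t).
\end{equation}
Here $H_W(t)>0$ is the Gaussian measure of the projection of $W-A^\top t$ on $\bn_W^\perp$. It is polyhedral, in one dimension less.

\begin{lemma}\label{l:sep}
Suppose that a finite sum $\sum_i\pi_i(t)e^{q_i(t)}H_i(t)$ vanishes identically, where the $\pi_i$ are polynomials, the $q_i$ are exponents and the $H_i$ are polyhedral. Then, for each $q$, the terms with $q_i=q$ sum to zero.
\end{lemma}

\begin{proof}
Distinct exponents stay distinct on almost every line through the origin. By continuity, we may assume that $t$ is scalar. For words $\ww$ whose letters $\omega$ are exponents of degree exactly two, define $I_\emptyset=1$ and $I_{\omega\ww}(t)=\int_0^te^{\omega}I_\ww$. In \eqref{e:facet} the terms with $p_W=0$ vanish, and in the others $\phi(\beta_W-p_Wt)$ is a multiple of some $e^\omega$. By induction on the dimension, every polyhedral function is a real linear combination of the $I_\ww$. It remains to show that the functions $e^qI_\ww$ are linearly independent over $\R(t)$.

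Suppose not. Among nontrivial relations $\sum r_{q,\ww}e^qI_\ww=0$, choose one whose maximal word length $L$ is least, and then with fewest terms of length $L$. Dividing by the factor $r_{q,\ww_0}e^q$ of one such term, we may assume $r_{0,\ww_0}=1$ with $|\ww_0|=L$. After differentiation, the coefficient of $e^qI_\ww$ is
\begin{equation}\label{e:coef}
r_{q,\ww}'+q'r_{q,\ww}+\sum_\omega r_{q-\omega,\,\omega\ww}.
\end{equation}
The new relation has fewer terms of length $L$, so all these coefficients vanish. For $|\ww|=L$ this says that $r_{q,\ww}e^q$ is constant, whence $r_{q,\ww}=0$ unless $q=0$. If $L=0$, the relation reads $1=0$. Otherwise write $\ww_0=\omega\ww$. Then \eqref{e:coef} with $q=\omega$ gives $r'+\omega'r+1=0$ for $r=r_{\omega,\ww}$. A complex pole of $r$ would give a pole of higher order in $r'$, so $r$ is a polynomial. It is nonzero, and $\omega'r$ has larger degree than $r'+1$. This is a contradiction.
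\end{proof}

Call $F$ \emph{piecewise affine} if $F(e)=\mu_R+A_Re$ on each of finitely many disjoint nonempty polyhedra $R$ that cover almost all of $\R^m$. Continuity is not required. We call $\mu_R$ the \emph{intercept} and $(\mu_R,\Sigma_R)$ the \emph{label} of $R$, where $\Sigma_R=A_RA_R^\top$. The label of the piece containing $E$ is a random variable $(\mu,\Sigma)$.

\begin{lemma}\label{l:label}
The law of $F(E)$ determines the joint law of $(F(E),\mu,\Sigma)$. For each label, it also determines the sum of $\gamma(R-A_R^\top t)$ over the pieces with that label.
\end{lemma}

\begin{proof}
Completing the square gives
\begin{equation}\label{e:mgf}
\E\big[\one_R(E)\,e^{t\cdot F(E)}\big]=e^{t\cdot\mu_R+t^\top\Sigma_Rt/2}\,\gamma(R-A_R^\top t).
\end{equation}
Apply Lemma~\ref{l:sep} to the difference of the moment generating functions of two maps with the same law. For each label, the two sums of \eqref{e:mgf} agree. They are the moment generating functions of the laws restricted to that label.
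\end{proof}

\begin{lemma}\label{l:facet}
Suppose that $\gamma(R-A^\top t)=\gamma(\hat R-\hat A^\top t)$ for all $t$. If $R$ has a facet of type $(p,\beta)$ with $p\ne0$, and none of type $(-p,-\beta)$, then $\hat R$ has a facet of type $(p,\beta)$.
\end{lemma}

\begin{proof}
Apply \eqref{e:facet} to both sides. We have $\phi(\beta-p\cdot t)=\phi(\beta)e^{\beta p\cdot t-(p\cdot t)^2/2}$, and this exponent determines $(p,\beta)$ up to a common sign. By Lemma~\ref{l:sep}, the sum of $p_WH_W(0)$ over facets of type $\pm(p,\beta)$ is the same for $R$ and $\hat R$. For $R$ it is a positive multiple of $p$.
\end{proof}

\begin{lemma}\label{l:tight}
Let $V_\nu$ be a tight sequence of random variables and let $f_\nu$ be affine functions. Suppose that, on an event of positive probability, $Z_\nu\to Z$ and $V_\nu=f_\nu(Z_\nu)$ for all large $\nu$. If $Z$ has a density on this event, the coefficients of the $f_\nu$ are bounded.
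\end{lemma}

\begin{proof}
Otherwise, along a subsequence, the norms of the coefficient vectors diverge and the normalized functions converge to an affine $f\ne0$. Almost surely on the event, $f(Z)\ne0$ and hence $|V_\nu|\to\infty$. This contradicts tightness.
\end{proof}

\subsection{The cells of a generic CGNN}

A \emph{pattern} is a vector $s=(s_a)$ with $s_a\in\{0,\epsilon_a\}$, and $s_j=(s_{jk})_k$ is its part at node $j$. Replacing $\epsilon_a\sigma(Y_a)$ by $s_aY_a$ in \eqref{e:cgnn} gives a linear system. We write its solution as
\[
X^s=\mu_s+A_sE,\qquad Y_a^s=\ell_{s,a}+g_{s,a}\cdot E,\qquad \Sigma_s=A_sA_s^\top .
\]
With $A_{s,j}$ denoting row $j$, we have
\begin{equation}\label{e:rec}
\ell_{s,a}=w_a\cdot\mu_s+b_a,\quad g_{s,a}=A_s^\top w_a+u_a,\quad
\mu_{s,j}=c_j+\sum_ks_{jk}\ell_{s,jk},\quad A_{s,j}=\sum_ks_{jk}g_{s,jk}.
\end{equation}
Let $\rho_{jk}\neq0$ be the weight of the private noise $E_j$ in unit $(j,k)$. It is also the $j$-th entry of $g_{s,jk}$.

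The \emph{cell} $R_s$ is the polyhedron on which $Y_a^s>0$ when $s_a\ne0$ and $Y_a^s<0$ when $s_a=0$. The cells cover almost all of $\R^m$, and $X=X^s$ on $R_s$. We call $s$ \emph{attainable} if $R_s\ne\emptyset$. If $s_a=0$, the \emph{wall} $(s,a)$ is defined by the same conditions with $Y_a^s=0$ in place of $Y_a^s<0$. A nonempty wall separates two nonempty cells whose patterns differ only at $a$.

A set $S$ of nodes is \emph{ancestral} if it contains the parents of its members. Then $X_S$ is itself a generic CGNN, and its nonempty cells are called $S$-cells. Let $V_S$ be the span of the $u_a$ over the units of $S$. Each $S$-cell is invariant under translation by $V_S^\perp$, which contains the coordinate vector $\be_j$ for every node $j\notin S$.

By genericity, the weights may be treated as indeterminates. In particular, a rational expression in them with rational coefficients is nonzero if it has a well-defined nonzero specialization. Let $\K$ be the field of real numbers algebraic over $\Q(w,u)$. The biases $c_j,b_a$ are linearly independent over $\K$. If $z$ is a $\K$-linear form in the biases, or a vector of such forms, $[c_j]z$ and $[b_a]z$ denote its coefficients. The biases enter $\mu_s$ only through the sums $c_j+\sum_ks_{jk}b_{jk}$, so
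\begin{equation}\label{e:bias}
[b_{jk}]\mu_s=s_{jk}\,[c_j]\mu_s .
\end{equation}

\begin{lemma}\label{l:cells}
Let $S$ be ancestral.
\begin{itemize}
\item[(a)] The number $\mu_{s,j}$ determines $s_j$. If $s_j\ne0$, it also determines $s_i$ for each $i\in\Pa(j)$.
\item[(b)] For fixed $s$, the $\ell_{s,a}$ are linearly independent over $\K$. If some of the forms $Y_a^s$ have a common zero, their gradients are linearly independent.
\item[(c)] Let $j\notin S$ with $\Pa(j)\subseteq S$. In any $S$-cell, almost every line parallel to $\be_j$ passes through $n_h+1$ distinct values of $s_j$. Along it the units of $j$ switch one at a time, and each switches once. In particular these values span $\R^{n_h}$.
\item[(d)] A nonconstant affine function on $\R^S$ takes at least $n_h+1$ values on the set $\mathcal M_S$ of intercepts of $S$-cells. In particular $\mathcal M_S$ affinely spans $\R^S$.
\item[(e)] If $s_j\ne0$, then $\sum_ks_{jk}\rho_{jk}\ne0$, and $A_{s,j}\cdot g_{s,jk}\ne0$ for every $k$.
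\item[(f)] The rows $A_{s,i}$, for $i\in S$ and $s$ attainable, span $V_S$.
\end{itemize}
\end{lemma}

\begin{proof}
(a) In the polynomial $\mu_{s,j}$, the monomial $b_{jk}$ has coefficient $s_{jk}$, and the monomial $(w_{jk})_i\,b_{il}$ has coefficient $s_{jk}s_{il}$.

(b) The form $\ell_{s,a}$ is $b_a$ plus a combination of biases of earlier nodes. If some gradients are dependent, they satisfy a nontrivial relation over $\K$. Evaluating at a common zero would give the same relation among the $\ell_{s,a}$.

(c) The line stays in the $S$-cell, and $Y_{jk}$ has slope $\rho_{jk}\ne0$ along it. By (b), the hyperplanes $\{Y^s_{jk}=0\}$ are distinct.

(d) Take the last variable $i$, in a topological order of $S$, on which the function depends. By (c) and (a), $\mu_i$ takes $n_h+1$ values while the earlier intercepts stay fixed.

(e) The first claim follows from genericity. The terms of $A_{s,j}\cdot g_{s,jk}$ that involve the $\rho_{jl}$ sum to $\rho_{jk}\sum_ls_{jl}\rho_{jl}$.

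(f) By \eqref{e:rec} the rows lie in $V_S$. By (c), their span contains some $g_{s,a}$ with $s$ attainable, for each unit $a$ of $S$. Hence it contains $u_a=g_{s,a}-A_s^\top w_a$.
\end{proof}

\subsection{Proof of Proposition~\ref{p:ident}}\label{a:ident}

It suffices to show that every sequence with $\MMD(\hat P_\nu,P)\to0$ has a subsequence along which $D\to0$. We pass to subsequences freely. By (M3), $\hat P_\nu\to P$ weakly, so the sequence is tight. Only $\hat\Gamma$ matters for $\hat P$ and for $D$. We may therefore realize all models on one noise space $\R^m$ with $m\ge dn_h$, and apply orthogonal maps to the vectors $\hat u_a$. We may also assume that the candidates have the same signs and a common topological order $1,\dots,d$.

We prove the following by induction on initial segments $S$ of this order: \emph{$S$ is ancestral in $\G$ and, after renumbering units and applying an orthogonal map, the signs and weights of the nodes in $S$ converge to the true ones.} This is trivial for $S=\emptyset$. Assume it for $S=\{1,\dots,j-1\}$. We drop the index $j$ from the units of node $j$.

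\paragraph{Step 1: the parents of $j$ are in $S$, and the weights of $j$ converge.}
Fix an $S$-cell $C$. On any compact subset of $C$, the candidates eventually have the true pattern on $S$. There,
\[
\hat X_j^\nu=\hat c^\nu+\sum_k\hat\epsilon_k\sigma(L_k^\nu),\qquad
L_k^\nu(e)=\hat w_k^\nu\cdot(\hat\mu_S^\nu+\hat A_S^\nu e)+\hat b_k^\nu+\hat u_k^\nu\cdot e,
\]
where $(\hat\mu_S^\nu,\hat A_S^\nu)$ converges to the true coefficients $(\mu_S,A_S)$ of $X_S$ on $C$. Write $L_k^\nu$ as a nonnegative multiple of an affine form whose coefficient vector has norm one, and let these forms converge to $\bar L_k$. Let $H_1,\dots,H_r$, with $r\le n_h$, be the distinct hyperplanes $\{\bar L_k=0\}$ that meet $C$. They cut $C$ into chambers.

On compact subsets of a chamber $Q$, $\hat X_j^\nu$ eventually equals the affine function
\[
f_Q^\nu=\hat c^\nu+\sum_{k:\ \bar L_k>0\text{ on }Q}\hat\epsilon_kL_k^\nu .
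\]
By Lemma~\ref{l:tight} we may assume that every $f_Q^\nu$ converges. Doing this for every $C$ gives a piecewise affine limit $\hat X_j$, and $(X_S,\hat X_j)$ has the law of $(X_S,X_j)$. The intercept $\mu_S$ identifies $C$, by Lemma~\ref{l:cells}(a). So by Lemma~\ref{l:label}, $\hat X_j$ and $X_j$ have the same set of intercepts on $C$. Let $\mathcal D\subset\R$ be the $\Q$-span of the differences of these intercepts.

Crossing $H_i$ changes $f_Q^\nu$ by a signed sum of the $L_k^\nu$ attached to $H_i$. This sum does not depend on where $H_i$ is crossed, and it converges. Hence $\mathcal D$ is spanned by the intercepts of these $r$ limits, and $\dim_\Q\mathcal D\le r$.

Now apply Lemma~\ref{l:cells}(c) to the true model, in a topological order of $\G$ that begins with $S$. It shows that $\mathcal D$ contains $\ell_{s,k}$ for every $k$ and every nonempty cell $R_s\subseteq C$. For fixed $s$ these are $n_h$ independent numbers. Suppose that $j$ has a parent $i\notin S$. Then two such patterns $s,s'$ differ at $i$, and $\mathcal D$ also contains $\ell_{s,1}-\ell_{s',1}=w_1\cdot(\mu_s-\mu_{s'})$. This number is nonzero, because $\mu_{s,i}\neq\mu_{s',i}$ and the intercepts of the parents do not involve $w_1$. It involves none of the $b_k$. So $\dim_\Q\mathcal D>n_h$, which is impossible.

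Thus $\Pa(j)\subseteq S$ and $r=n_h$. Each $H_i$ is attached to a single unit, so every $L_k^\nu$ converges, and the intercepts of the limits are independent over $\Q$. In particular $\hat w_k^\nu\cdot\hat\mu_S^\nu+\hat b_k^\nu$ converges for every $C$. Since $\mathcal M_S$ affinely spans $\R^S$, the pair $(\hat w_k^\nu,\hat b_k^\nu)$ converges. Then so do $\hat u_k^\nu$ and $\hat c^\nu$. From now on, hats denote the limits.

\paragraph{Step 2: matching the units in one cell.}
On $C$, write $Y_k=\ell_k+g_k\cdot e$ and $\hat Y_k=\hat\ell_k+\hat g_k\cdot e$. The $\hat\ell_k$ are independent over $\Q$, so distinct chambers have distinct intercepts. Each label of $(X_S,X_j)$ thus belongs to one true $(S\cup\{j\})$-cell $R$ and to one chamber $\hat R$. By Lemma~\ref{l:label}, this pair satisfies the identity assumed in Lemma~\ref{l:facet}.

Fix $k$. Choose $R\subset C$, with pattern $s$ at node $j$, such that unit $k$ is active on $R$ and $R$ has a facet on $\{Y_k=0\}$. This facet has outward normal $-g_k/\|g_k\|$ and type $(p,\beta)$, where $\beta=\ell_k/\|g_k\|$ and $p$ has entries in $\K$. By Lemma~\ref{l:cells}(e), $p\ne0$. By Lemma~\ref{l:cells}(b), the distances $|\ell_a|/\|g_a\|$ are distinct as $a$ ranges over the units of $S\cup\{j\}$. So Lemma~\ref{l:facet} applies, and $\hat R$ has a facet of type $(p,\beta)$, with some normal $\hat\bn$. Because the distances are distinct, this facet is not on the boundary of $C$. It therefore lies on some $\{\hat Y_{k'}=0\}$, and $k\mapsto k'$ is a bijection.

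Crossing this facet adds $\zeta(\hat\bn\cdot e-\beta)$ to $\hat X_j$, where $\zeta=\hat\epsilon_{k'}\|\hat g_{k'}\|\ne0$. The chamber on the other side has the label of a true cell in $C$, with some pattern $s'$ at node $j$. Comparing the two labels gives
\[
\Sigma'_{jj}-\Sigma_{jj}=2\zeta p_j+\zeta^2,\qquad \sum_l(s_l'-s_l)\ell_l=-\zeta\ell_k/\|g_k\| .
\]
The first equation shows that $\zeta\in\K$. The second then gives $s'_k-s_k=-\zeta/\|g_k\|$, by Lemma~\ref{l:cells}(b). As $s_k=\epsilon_k$ and $\zeta\neq0$, we get $\zeta=\epsilon_k\|g_k\|$. Hence $\hat Y_{k'}=\eta\|g_k\|(\beta-\hat\bn\cdot e)$ for a sign $\eta$, and
\begin{equation}\label{e:match}
\hat\epsilon_{k'}=\epsilon_k,\qquad\|\hat g_{k'}\|=\|g_k\|,\qquad\hat\ell_{k'}=\eta\ell_k,\qquad A_S\hat g_{k'}=\eta A_Sg_k .
\end{equation}

\paragraph{Step 3: the matching is the same in all cells.}
Fix $k'$. By \eqref{e:match}, for every $\mu\in\mathcal M_S$ there are $k(\mu)$ and $\eta(\mu)=\pm1$ with
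\[
\hat w_{k'}\cdot\mu+\hat b_{k'}=\eta(\mu)\big(w_{k(\mu)}\cdot\mu+b_{k(\mu)}\big).
\]
Let $\K_S$ be the field generated by the true weights of $S$. It contains the entries of $\mu$, and the true weights of $j$ are linearly independent over it. Given $k$, choose a $\K_S$-linear map $\chi:\R\to\K_S$ that equals $1$ at $b_k$ and $0$ at the other weights of $j$. Applying $\chi$ shows that $\eta(\mu)\one\{k(\mu)=k\}$ is an affine function of $\mu\in\mathcal M_S$. It takes at most three values and $n_h\ge3$, so it is constant by Lemma~\ref{l:cells}(d). After renumbering, $k'=k$ in every cell, and $(\hat w_k,\hat b_k)=\eta_k(w_k,b_k)$ for fixed signs $\eta_k$.

\paragraph{Step 4: the noise weights.}
Put $\tilde Y_k=\eta_k\hat Y_k=w_k\cdot X+b_k+\tilde u_k\cdot E$. By \eqref{e:match} and Lemma~\ref{l:cells}(f), $\tilde u_k-u_k$ is orthogonal to $V_S$. Also by \eqref{e:match}, the projections $\tilde r_k$ and $r_k$ of $\tilde u_k$ and $u_k$ on $V_S^\perp$ have the same nonzero norm.

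Let $\tilde s_k=\epsilon_k\one\{\tilde Y_k>0\}$ and $o_k=\epsilon_k\one\{\eta_k=-1\}$. Since $\sigma(-y)=\sigma(y)-y$,
\[
\hat X_j=\hat c+\sum_k(\tilde s_k-o_k)\tilde Y_k .
\]
On $C$, the intercepts $\hat c+\sum_k(\tilde s_k-o_k)\ell_k$ and $c+\sum_ks_k\ell_k$ have the same law. As the $\ell_k$ are independent over $\Q$, the law of $\tilde s$ on $C$ is a translate of the law of $s$. Each $s_k$ takes both values $0,\epsilon_k$ on $C$, and $\tilde s_k$ takes no others. So the translation is zero. This gives $\hat c-\sum_ko_k\ell_k=c$ and, for $k\neq l$,
\[
\gamma\big(C\cap\{\tilde Y_k>0,\tilde Y_l>0\}\big)=\gamma\big(C\cap\{Y_k>0,Y_l>0\}\big).
\]
Condition on the projection of $E$ on $V_S$, which decides whether $E\in C$. The pairs $(\tilde Y_k,\tilde Y_l)$ and $(Y_k,Y_l)$ are then Gaussian with equal means and variances. Their covariances are the constants $\tilde r_k\cdot\tilde r_l$ and $r_k\cdot r_l$. A Gaussian quadrant probability is strictly increasing in the covariance, since its derivative is the density at the corner \citep{plackett}. Hence $\tilde r_k\cdot\tilde r_l=r_k\cdot r_l$. After an orthogonal map that fixes $V_S$ pointwise, we have $\tilde u_k=u_k$ for all $k$.

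\paragraph{Step 5: the signs.}
Now $\tilde s=s$, and the two models have the same intercept on each cell. So they have the same $\Sigma_{jj}$ on each cell:
\[
\Big\|\sum_k(s_k-o_k)g_k\Big\|^2=\Big\|\sum_ks_kg_k\Big\|^2 .
\]
This is a polynomial identity in the true weights. Its terms in the private weights give $(\sum_k(s_k-o_k)\rho_k)^2=(\sum_ks_k\rho_k)^2$, so $o=0$ or $o=2s$. Both vectors have entries in $\{-1,0,1\}$, so $o=0$ in either case. Thus every $\eta_k=1$ and $\hat c=c$, which completes the induction.

\medskip
Claim (i) is the case of a constant sequence. For (ii), genericity makes $(w_{jk})_i$ nonzero whenever $i\to j$, and $\Gamma_{il,jk}$ nonzero whenever $i\leftrightarrow j$. A candidate that lacks the edge has zeros in these places. Its distance $D$ is thus bounded below, and so is its MMD. \qed

\subsection{Proof of Proposition~\ref{p:main}}\label{a:main}

If $D(\hat\CC,\CC)$ is small enough, the candidate has the true signs and contains every edge of $\G$. Any topological order of the candidate is then one of $\G$. There are finitely many orders, so we fix one, say $1,\dots,d$. Let $\Theta$ be the convex set of all $(c,w,b,\Gamma)$ with $w_{jk}$ supported on $\{1,\dots,j-1\}$ and $\Gamma$ positive semidefinite. Let $\theta^*\in\Theta$ be the true parameter. Its matrix $\Gamma$ is typically singular.

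\paragraph{Step 1: the derivative of an expectation.}
For $\theta\in\Theta$, write $X^s=\mu_s+J_s\xi$ and $Y_a^s=\ell_{s,a}+y_{s,a}\cdot\xi$, with $\xi\sim\mathcal N(0,\Gamma)$. The coefficients are polynomials in $(c,w,b)$. The vector $y_{s,a}$ has entry $1$ at $a$, and its other nonzero entries belong to earlier nodes. Let $\tau_{s,a}=y_{s,a}^\top\Gamma y_{s,a}$ be the variance of $Y_a^s$. Near the wall $(s,a)$, with $a=(j,k)$,
\begin{equation}\label{e:kink}
X=X^s+\epsilon_a\sigma(Y_a^s)\,v_{s,a}.
\end{equation}
Here $v_{s,a}=\partial X^s/\partial c_j$, and its $j$-th entry is identically $1$.

Let $h$ be smooth and bounded, with bounded first and second derivatives, and put $\Psi_h(\theta)=\E h(X)$. A dot denotes the derivative in a direction $\dot\theta$. Where $\Gamma$ is positive definite, we claim that
\begin{equation}\label{e:deriv}
\begin{split}
\dot\Psi_h={}&\sum_s\E\Big[\one_s\Big(\nabla h(X^s)\cdot(\dot\mu_s+\dot J_s\xi)+\tfrac12\operatorname{tr}\big(\nabla^2h(X^s)J_s\dot\Gamma J_s^\top\big)\Big)\Big]\\
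&+\tfrac12\sum_{(s,a)}\epsilon_a\,\big(y_{s,a}^\top\dot\Gamma y_{s,a}\big)\,\E\big[\delta(Y_a^s)\one_{s,a}\nabla h(X^s)\cdot v_{s,a}\big].
\end{split}
\end{equation}
Here $\one_s$ and $\one_{s,a}$ are the indicators of the strict inequalities that define the cell and the wall. The notation $\E[\delta(Y)Z]$ means the density of $Y$ at $0$ times $\E[Z\mid Y=0]$.

The derivative in $(c,w,b)$ follows by dominated convergence. For $\Gamma$, the Gaussian density $\phi_\Gamma$ satisfies $\dot\phi_\Gamma=\frac12\operatorname{tr}(\dot\Gamma\nabla^2\phi_\Gamma)$, and we integrate by parts twice. The function $\xi\mapsto h(X)$ is continuous and piecewise smooth. By \eqref{e:kink}, its distributional Hessian consists of $J_s^\top\nabla^2h\,J_s$ on the cells and of $\epsilon_a(\nabla h\cdot v_{s,a})\,y_{s,a}y_{s,a}^\top\delta(Y_a^s)$ on the walls. This proves \eqref{e:deriv}.

The right side of \eqref{e:deriv} is continuous in $\theta$ wherever $\Gamma$ is positive definite, and also at $\theta^*$. Indeed, at these points every $\tau_{s,a}$ is positive, so the Gaussian laws and conditional laws vary continuously. They also give no mass to the boundaries of the indicators. At $\theta^*$ this is because $\tau_{s,a}\ge\rho_a^2$ and, by Lemma~\ref{l:cells}(b), no $Y^s_{a'}$ with $a'\neq a$ vanishes identically on $\{Y_a^s=0\}$.

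Integrate \eqref{e:deriv} along the segment from $\theta^*$ to a point with positive definite $\Gamma$. Such points are dense in $\Theta$, and $\Psi_h$ is continuous. It follows that $\Psi_h$ is differentiable at $\theta^*$ relative to $\Theta$, with derivative \eqref{e:deriv}.

\paragraph{Step 2: the upper bounds.}
Near $\theta^*$ the $\tau_{s,a}$ are bounded below. So \eqref{e:deriv} is at most a constant times $\|\dot\theta\|_\infty$, uniformly over the functions $h$ in (M1). The same integration gives $\MMD(\hat P,P)\le\kappa_2D$ for small $D$. For other $D$ we use $\MMD\le2$.

Under $\mathrm{do}(X_I=x)$, the remaining nodes form a CGNN with biases $b_a+\sum_{i\in I}(w_a)_ix_i$. Its variances $\tau_{s,a}$ do not depend on $x$, and they are still at least $\rho_a^2$ at $\theta^*$. The same argument bounds the interventional MMD by a constant times $\min\{1,D\}$, uniformly for $\|x\|\le r$. Hence (ii) follows from the lower bound in (i), which we now prove.

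\paragraph{Step 3: reduction to a linear problem.}
Suppose that the lower bound fails. Then there are candidates with $D_\nu>0$ and $\MMD(\hat P_\nu,P)/\min\{1,D_\nu\}\to0$. Proposition~\ref{p:ident} gives $D_\nu\to0$. Along a subsequence and after renumbering, the parameters $\theta_\nu$ lie in one set $\Theta$, and $(\theta_\nu-\theta^*)/D_\nu\to\dot\theta$ with $\|\dot\theta\|_\infty=1$. Since each $\Gamma_\nu$ is positive semidefinite,
\begin{equation}\label{e:cone}
z^\top\dot\Gamma z\ge0\quad\text{for all }z\in\ker\Gamma .
\end{equation}
Here and below, everything is evaluated at $\theta^*$. We shall show that $\dot\theta=0$, a contradiction.

By (M2) and Fatou's lemma, \eqref{e:deriv} vanishes for $h(x)=e^{\mathrm it\cdot x}$ and almost every $t$. The expression is entire in $t$, so it also vanishes for $h(x)=e^{t\cdot x}$ and all real $t$. Put
\[
M_s(t)=\E[\one_se^{t\cdot X^s}],\qquad M_{s,a}(t)=\E[\delta(Y_a^s)\one_{s,a}e^{t\cdot X^s}].
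\]
By Gaussian integration by parts in $E$, the vector $\E[\one_s\,\xi\,e^{t\cdot X^s}]$ equals $\Gamma J_s^\top t\,M_s$ plus boundary terms. The wall $(s,a)$ contributes $\Gamma y_{s,a}M_{s,a}$ to the cell where $a$ is active, and the opposite to the cell where it is not. By \eqref{e:kink}, the matrices $J$ of these two cells differ by $\epsilon_av_{s,a}y_{s,a}^\top$. Collecting terms, we obtain
\begin{equation}\label{e:zero}
\sum_s\Big(t\cdot\dot\mu_s+\tfrac12t^\top\dot\Sigma_st\Big)M_s(t)+\sum_{(s,a)}\epsilon_a\,t\cdot\Big(\tau_{s,a}\dot v_{s,a}+\tfrac12\dot\tau_{s,a}v_{s,a}\Big)M_{s,a}(t)=0,
\end{equation}
where $\Sigma_s=J_s\Gamma J_s^\top$. Only nonempty cells and walls contribute.

\paragraph{Step 4: each term of \eqref{e:zero} vanishes.}
By \eqref{e:mgf}, each contributing $M_s$ or $M_{s,a}$ has the form $e^qH$, with $H$ positive and polyhedral. The linear part of $q$ is $t\cdot z$, where
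\[
z=\mu_s\quad\text{for a cell},\qquad z=\mu_s-\ell_{s,a}\,\frac{A_sg_{s,a}}{\|g_{s,a}\|^2}\quad\text{for a wall}.
\]
We show that $z$ determines the cell or wall. Each vector $[c_i]z$ is nonzero, since it specializes to the $i$-th coordinate vector at $w=0$. Call a unit $(i,l)$ \emph{regular} if $[b_{il}]z$ equals $0$ or $\epsilon_{il}[c_i]z$. By \eqref{e:bias} and \eqref{e:rec}, we have $[b_{il}]z=s_{il}[c_i]z$ for every unit in the case of a cell, and for every unit other than $a$ in the case of a wall. These units are regular, and $z$ determines their entries in $s$.

For the unit $a=(j,k)$ of a wall, $[c_j]z_j=1$ and $[b_a]z_j=-A_{s,j}\cdot g_{s,a}/\|g_{s,a}\|^2$. If $a$ were regular, then $A_{s,j}$ or $A_{s,j}+\epsilon_ag_{s,a}$ would be orthogonal to $g_{s,a}$. These are the $j$-th rows on the two sides of the wall. As $X_j$ has no atom, both patterns are nonzero at $j$, and this contradicts Lemma~\ref{l:cells}(e). So $a$ is the only unit that is not regular.

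The exponents in \eqref{e:zero} are therefore distinct, and by Lemma~\ref{l:sep} every polynomial factor vanishes. Taking the coefficient of $t_j$ in the wall terms, we get
\begin{equation}\label{e:first}
\dot\mu_s=0\ \text{ and }\ \dot\Sigma_s=0\ \text{ for attainable }s,\qquad\dot\tau_{s,a}=0\ \text{ for nonempty walls}.
\end{equation}

\paragraph{Step 5: the causal weights and the confounding covariances.}
By \eqref{e:rec} and \eqref{e:first},
\[
\dot c_j+\sum_ks_{jk}(\dot w_{jk}\cdot\mu_s+\dot b_{jk})=0\quad\text{for attainable }s .
\]
Let $S=\{1,\dots,j-1\}$. By Lemma~\ref{l:cells}(c), each function $\dot w_{jk}\cdot\mu+\dot b_{jk}$ vanishes on $\mathcal M_S$. Lemma~\ref{l:cells}(d) gives $\dot w=0$ and $\dot b=0$, and then $\dot c=0$.

Let $\Gamma^{ij}$ be the block of $\Gamma$ between nodes $i$ and $j$, and let $W_s$ be the matrix with rows $\sum_ks_{jk}w_{jk}$. The $(i,j)$ entry of $(I_d-W_s)\Sigma_s(I_d-W_s)^\top$ is $s_i^\top\Gamma^{ij}s_j$. Hence
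\begin{equation}\label{e:blocks}
s_i^\top\dot\Gamma^{ij}s_j=0\quad\text{for attainable }s .
\end{equation}
Let $i<j$. By Lemma~\ref{l:cells}(c), the attainable $s_i$ span $\R^{n_h}$, and so do the $s_j$ that occur with any one of them. Thus $\dot\Gamma^{ij}=0$.

\paragraph{Step 6: the covariances within a mechanism.}
We show by induction on $j$ that $B=\dot\Gamma^{jj}$ vanishes. Since $\dot w$, the earlier blocks and the off-diagonal blocks vanish, $\dot\tau_{s,jk}=B_{kk}$. Every unit has a nonempty wall: take a switching point from Lemma~\ref{l:cells}(c), and choose the later private noises so that no later unit vanishes. So \eqref{e:first} gives $B_{kk}=0$. Also $s_j^\top Bs_j=0$ for attainable $s$, by \eqref{e:blocks}.

Let $\mathcal L$ be the projection on $V_S^\perp$ of the coordinate subspace $\R^{N_j}$. It contains $\be_j$, and it depends only on the weights of $S$.

(a) Suppose that $\dim\mathcal L\ge2$. By genericity, for $k\ne l$ the projections of $u_{jk}$ and $u_{jl}$ on $V_S^\perp$ are independent. So $\{Y_{jk}=Y_{jl}=0\}$ meets every $S$-cell. By Lemma~\ref{l:cells}(b), it does so at a point where no other unit of $j$ vanishes. Around this point there are four values of $s_j$ that differ only at $k$ and $l$. The second difference of $s_j^\top Bs_j$ over them is $\pm2B_{kl}$. Hence $B=0$.

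(b) Suppose that $\mathcal L=\R\be_j$, and let $\rho=(\rho_{jk})_k$. If $\rho\cdot z=0$, then $\sum_kz_ku_{jk}\in V_S$. So $z$ can be completed, by entries at the units of $S$, to a vector in $\ker\Gamma$. By \eqref{e:cone}, $B$ is positive semidefinite on $\rho^\perp$.

Let $s^0,\dots,s^{n_h}$ be the successive values of $s_j$ along a line from Lemma~\ref{l:cells}(c). None is zero, since $X_j$ has no atom. By Lemma~\ref{l:cells}(e) we may put $z^i=s^i/(\rho\cdot s^i)$. These vectors span $\R^{n_h}$ and satisfy $\rho\cdot z^i=1$, so the differences $z^{i+1}-z^i$ span $\rho^\perp$.

The quadratic form of $B$ vanishes at $s^i$, at $s^{i+1}$, and at their difference, which is a signed coordinate vector. So $B$ vanishes as a bilinear form on the span of $z^i$ and $z^{i+1}$. Its semidefinite restriction to $\rho^\perp$ thus vanishes at a spanning set of vectors, and is zero. Since $z^0-z^i\in\rho^\perp$, it follows that
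\[
(z^0)^\top B(z^{i+1}-z^i)=(z^i)^\top B(z^{i+1}-z^i)=0 .
\]
Together with $(z^0)^\top Bz^0=0$, this gives $B=0$.

Thus $\dot\theta=0$, which is the required contradiction. \qed

\subsection{Proof of Proposition~\ref{p:wide}}\label{a:wide}

There are finitely many DAGs. By (M3), it suffices to prove the following: if models in $\mathcal F_M$ on a fixed DAG $\hat\G$ satisfy $\hat P_\nu\to P$ weakly, then $\CC$ has no confounded pair and $\G\subseteq\hat\G$.

Let $i$ be a sink of $\hat\G$, let $T$ be its parents in $\hat\G$, and let $S$ be the set of all other nodes. We show that $i$ is an unconfounded sink of $\G$ and that $\Pa(i)\subseteq T$. The claim then follows by deleting $i$ and using induction on $d$, the case $d=1$ being trivial.

\paragraph{Step 1: the limit model.}
Each map $\hat E\mapsto\hat X^\nu$ is affine on the regions cut out by a number of hyperplanes that is bounded in terms of $M$ and $d$. Along a subsequence, the normalized equations of these hyperplanes converge. By Lemma~\ref{l:tight}, we may assume that the affine pieces converge on each limit region. So $\hat X^\nu\to\hat X$ almost surely, where $\hat X$ is piecewise affine with law $P$, and $\hat X_S$ does not depend on $\hat E_i$. By Lemma~\ref{l:label}, $(\hat X,\mu,\Sigma)$ has the same law as in the true model.

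Let $\mathcal A$ be the event that $\Sigma_{SS}$ is invertible. On $\mathcal A$, the pair $(\hat X_S,\hat E_i)$ has a density. Let the hyperplanes of $\hat f_i^\nu$ converge as well, and apply Lemma~\ref{l:tight} to each limit region that $(\hat X_T,\hat E_i)$ visits on $\mathcal A$ with positive probability. This gives a piecewise affine $\hat f$ with $\hat X_i=\hat f(\hat X_T,\hat E_i)$ almost surely on $\mathcal A$.

On $\mathcal A$, the piece of $\hat f$ in use has slope $\Sigma_{iS}\Sigma_{SS}^{-1}$ in $\hat X_S$ and intercept
\[
\iota=\mu_i-\Sigma_{iS}\Sigma_{SS}^{-1}\mu_S .
\]
So the slope is supported on $T$, and $\iota=\psi(\hat X_S,\hat E_i)$ for a measurable function $\psi$.

In the true model, $\Sigma_{SS}$ is invertible whenever $s_l\ne0$ for all $l\in S$. Indeed, the rows and private columns of $A_s$ indexed by $S$ form a triangular matrix, whose diagonal is nonzero by Lemma~\ref{l:cells}(e). For such $s$, let $\iota_s$ be the value of $\iota$. By \eqref{e:bias},
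\begin{equation}\label{e:iota}
[b_{jk}]\iota_s=s_{jk}\,[c_j]\iota_s .
\end{equation}

\paragraph{Step 2: two cells with overlapping images.}
Suppose that $i$ is not an unconfounded sink of $\G$. There are two cases:
\begin{itemize}
\item[(a)] $i$ has a child in $\G$, and we put $j=i$;
\item[(b)] $i$ is a sink of $\G$ and shares a noise coordinate $h$ with some $j\in S$.
\end{itemize}
As $n_h\ge3$, each line in Lemma~\ref{l:cells}(c) has two consecutive nonzero patterns. Choosing the private noises one at a time in topological order, we find a nonempty wall $(s,a)$, with $a=(j,k)$, such that the patterns $s$ and $s'$ on its two sides are nonzero at every node.

We claim that $g_{s,a}$ and the rows $A_{s,l}$, $l\in S$, are linearly independent, and that $[c_j]\iota_s\ne0$.

In case (a), these vectors form a triangular matrix with nonzero diagonal on the $d$ private columns. The coefficient $[c_i]\iota_s$ specializes to $1$ at $w=0$.

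In case (b), set to zero all of $w$ and all non-private noise weights, except the weights of $E_h$ at nodes $i$ and $j$. The minor on the columns $S\cup\{h\}$ becomes a nonzero multiple of
\[
\sum_ls_{jl}\big(\rho_{jl}\,(u_a)_h-(u_{jl})_h\,\rho_a\big).
\]
This is nonzero because $s_j\ne0$ and $s_a=0$. Under the same specialization $\Sigma_{SS}$ is diagonal, and $[c_j]\iota_s=-\Sigma_{ij}/\Sigma_{jj}\ne0$. This proves the claim.

By the independence, $X_S$ maps the wall onto a nonempty open set $O\subseteq\R^S$. The images $X_S(R_s)$ and $X_S(R_{s'})$ are open convex sets whose closures contain $O$. So both contain $O$.

\paragraph{Step 3: exchanging the two cells.}
Let $Q$ and $Q'$ be the laws of $X_S$ restricted to the events $\{\mu_S=\mu_{s,S}\}$ and $\{\mu_S=\mu_{s',S}\}$. By Lemma~\ref{l:cells}(a), both events lie in $\mathcal A$, so $Q$ and $Q'$ have densities. By Step 2, both densities are positive almost everywhere on $O$.

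In the limit model, $(\hat X_S,\hat E_i)$ restricted to these events has laws $Q\otimes\gamma$ and $Q'\otimes\gamma$. The set $\{(x,e):x\in O,\ \psi(x,e)=\iota_s\}$ has positive measure under the first, because the label of $s$ occurs together with $X_S\in O$ with positive probability. So it has positive measure under the second. Hence there is an attainable pattern $s''$ with
\[
\mu_{s'',S}=\mu_{s',S}\qquad\text{and}\qquad\iota_{s''}=\iota_s .
\]
The first equality gives $s''_a=s'_a$, by Lemma~\ref{l:cells}(a) applied to a child of $i$ in case (a) and to $j$ in case (b). The second gives $s''_a=s_a$, by \eqref{e:iota} and $[c_j]\iota_s\ne0$. But $s_a\ne s'_a$.

So $i$ is an unconfounded sink of $\G$. In a cell whose pattern is nonzero at every node, we then have $\Sigma_{iS}\Sigma_{SS}^{-1}=\sum_ks_{ik}w_{ik}$. By genericity this vector has support $\Pa(i)$, and Step 1 gives $\Pa(i)\subseteq T$. \qed

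\subsection{Proof of Proposition~\ref{p:sample}}\label{a:sample}

Take $\Delta$ from Proposition~\ref{p:ident}. If the variables are continuous, decrease it so that $\Delta\le\kappa_1$. Put $\lambda_0=\Delta^2/(4(1+|\CC|))$, and work on the event in (M4). Since $\CC$ is itself a candidate, a near-minimizer satisfies
\begin{equation}\label{e:basic}
\MMD(\hat P,P_n)^2+\lambda|\hat\CC|\le2\delta_n^2+\lambda|\CC|<\lambda(1+|\CC|).
\end{equation}
Hence $|\hat\CC|\le|\CC|$, and
\[
\MMD(\hat P,P)<\delta_n+\sqrt{\lambda(1+|\CC|)}\le\Delta .
\]
By Proposition~\ref{p:ident}(ii), $\hat\CC$ has every edge of $\CC$. The two mixed graphs are therefore equal. For $\mathcal F_M$, the same argument applies with $\Delta_M$ from Proposition~\ref{p:wide}.

As $|\hat\CC|=|\CC|$, inequality \eqref{e:basic} gives $\MMD(\hat P,P_n)\le\sqrt2\,\delta_n$, so $\MMD(\hat P,P)\le3\delta_n$. For continuous variables, $\MMD(\hat P,P)<\kappa_1$ forces $D<1$. The two remaining bounds now follow from \eqref{e:main} and \eqref{e:do}. \qed

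\end{document}
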